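# The Price of Limited Independence for Linear Portfolios in Binary Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations are needed to approach the best linear investment policy when no bound on its norm is known. Features and returns are binary, and the utility is concave, Lipschitz and bounded above, with supremum $U$. With $p$ pairwise independent fair features, coming within $\varepsilon U$ of the optimal utility takes $p^{(1/2+o(1))p}$ observations for every fixed $0<\varepsilon<1$. This is the same rate as with no independence at all, and the lower bound holds for every algorithm that returns a linear policy. With four-wise independent features, the sample size is at least exponential in $p$ for $\varepsilon<2/3$ and linear for $2/3<\varepsilon<1$. For $k$-wise independent features, we locate this transition exactly when $k\le 11$, and between two constant multiples of $k^{-1/2}$ in general. Regularized utility maximization attains all of our upper bounds.

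## 1 Introduction

A portfolio manager with many market signals can combine them linearly and choose the weights by maximizing regularized in-sample utility. The manuscript *Big Data Portfolio Optimization* [2] analyzes this method for $n$ observations of $p$ standardized, pairwise independent features, and states an out-of-sample error of order $p/(\lambda\sqrt n)$ for regularization parameter $\lambda$. It also asks for a bound $f_2(n,p,\lambda)$ on the shortfall from the true optimal policy $q^\star$. Its step in that direction, Claim 8, bounds the regularization bias by $\lambda\|q^\star\|^2$, which depends on the unknown market.

This work examines when $\|q^\star\|$ can be removed from such a guarantee. We take binary features and returns, and a utility with finite supremum $U$. The target is a shortfall of at most $\varepsilon U$, where $\varepsilon=1$ is achieved by not investing. For fixed $k$ and fixed $0<\varepsilon<1$, the sample sizes needed by linear policies are as follows.

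| Features | Hard range | $\Theta(p)$ observations |
|---|---|---|
| arbitrary, pairwise or 3-wise independent | $p^{(1/2+o(1))p}$ for every $\varepsilon$ | never |
| $k$-wise independent, $4\le k\le7$ | at least $2^{\Omega(p)}$ for $\varepsilon<2/3$ | $\varepsilon>2/3$ |
| $k$-wise independent, $8\le k\le11$ | at least $2^{\Omega(p)}$ for $\varepsilon<8/15$ | $\varepsilon>8/15$ |
| $k$-wise independent, $k\ge12$ | at least $2^{\Omega(p)}$ for $\varepsilon<\alpha_k\sim\sqrt{\pi/k}$ | $\varepsilon>C/\sqrt k$ |
| mutually independent | none | every $\varepsilon$ |

For a manager, this means that uncorrelated signals do not make the true optimum learnable when $n$ is of the order of $p$. Higher-order independence does, to an accuracy set by its order. The logistic and hinge losses are special cases, so the table also describes proper learning with these losses on the hypercube, without a norm constraint.

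Earlier guarantees do not settle this question. Bazier-Matte and Delage [3] give out-of-sample and suboptimality bounds for the same portfolio model. Fast rates for regularized objectives [19] and recent logarithm-free stability bounds [16] sharpen the estimation error, but do not address the bias. For logistic regression, the guarantees of Chardon, Lerasle and Mourtada [5] depend on the norm of the optimum, and for binary features also on its direction. Hazan, Koren and Levy [13] use rare observations to prove lower bounds in terms of that norm. We borrow this idea. The difficulty here is to produce the required tiny margins from features that are bounded, standardized and exactly uncorrelated.

Our main tools come from threshold functions. Their integer weights can be as large as $p^{(1/2+o(1))p}$, and need be no larger [1, 12, 15]. We randomize the construction of Håstad [12] and Alon and Vu [1] so that it becomes compatible with pairwise independence. On the positive side, the closest result is that of Diakonikolas and Servedio [8], who extend [18] to obtain low-weight approximations in classification error under $\tilde O(\varepsilon^{-2})$-wise independence. Classification error does not control utility, since rare mistakes can be very costly. Indeed, in our hardest market a simple majority vote predicts the return with probability $1-o(1)$. The use of the classical moment problem for $k$-wise independent bits follows [4].

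## 2 Model and Main Results

### 2.1 Assumptions and definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $x_S=\prod_{i\in S}x_i$. The letter $C$ denotes absolute constants. Inequalities between measures are pointwise.

A *market* is a distribution of $(X,R)$ on $\{\pm1\}^p\times\{\pm1\}$. It belongs to $\mathcal M_k$ if every set of at most $k$ features consists of independent fair signs. Thus $\mathcal M_0$ contains all markets. The dependence of $R$ on $X$ is arbitrary.

The utility $u$ is concave, nondecreasing and $\gamma$-Lipschitz, and is normalized as in [2] by $u(0)=0$ and $u'(0+)=1$. We assume $U=\sup u<\infty$, so that

$$u(r)\le\min(r,U).\tag{1}$$

The choices $u(r)=\min(r,1)$ and $u(r)=2\log 2-2\log(1+e^{-r})$ correspond to the hinge and logistic losses. Define

$$\Psi(q)=\boldsymbol E\,u(R\,q^TX),\qquad \Psi^\star=\sup_q\Psi(q)\in[0,U].$$

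Following [2], a market is *efficient* if the maximizers of $\Psi$ form a nonempty bounded set. Given an i.i.d. sample of size $n$, let $\hat\Psi$ be the in-sample utility and let

$$\hat q=\arg\max_q\{\hat\Psi(q)-\lambda\|q\|^2\}.$$

**Definition.** A policy $q$ is *$\varepsilon$-optimal* if $\Psi(q)\ge\Psi^\star-\varepsilon U$. The sample complexity $N_k(p,\varepsilon)$ is the least $n$ for which some algorithm, possibly randomized, returns an $\varepsilon$-optimal $q\in\mathbb R^p$ with probability at least $2/3$ in every market of $\mathcal M_k$.

For strictly increasing $u$, this asks for a certainty equivalent of at least $u^{-1}(\Psi^\star-\varepsilon U)$. Unless stated otherwise, asymptotic notation refers to $p\to\infty$ with $u,k,\varepsilon$ fixed.

### 2.2 Sample complexity under pairwise independence

**Theorem 1.** *For $k\le3$ and every fixed $0<\varepsilon<1$,*

$$N_k(p,\varepsilon)=p^{(1/2+o(1))p}.$$

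*The lower bound holds even if the market is known to be efficient. The upper bound is attained by $\hat q$ with a suitable $\lambda=\lambda(u,p,\varepsilon)$.*

The proof has three parts. We first reduce the lower bound to finding an arbitrage whose average profit is tiny. We then construct one from nearly orthogonal sign vectors. Finally, we bound the norm that a good policy can require, which gives the upper bound.

**Definition.** A *core* is a distribution $\nu$ on $\{\pm1\}^p$ supported in an open halfspace $\{z:w^Tz>0\}$. Its *drift* is $\|\boldsymbol E_\nu Z\|$. It has *$k$-mass at least $\alpha$* if some distribution $\mu\ge\alpha\nu$ satisfies $\boldsymbol E_\mu Z_S=0$ for all $S$ of even size with $2\le|S|\le k$.

**Lemma 1.** *Suppose a core has $k$-mass at least $\alpha>\varepsilon$ and drift $\eta\le(\alpha-\varepsilon)/16$. Then*

$$N_k(p,\varepsilon)\ge\frac{\alpha-\varepsilon}{48\eta},$$

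*even if only efficient markets are allowed.*

*Proof.* Perturb $w$ so that $w^Tx\ne0$ on the whole cube. In market $M_0$, let $X$ be a draw from $\mu$ multiplied by an independent fair sign, and let $R=\operatorname{sign}(w^TX)$. Then $M_0\in\mathcal M_k$, its optimal utility is $U$, and the law of $RX$ dominates $\alpha\nu$. In market $M_1$, let $(X,R)$ be uniform. Put $M_\tau=(1-\tau)M_0+\tau M_1\in\mathcal M_k$.

By (1), $\Psi_0(q)\le(1-\alpha)U+\eta\|q\|$ and $\Psi_1(q)\le0$. Khintchine's inequality also gives $\Psi_1(q)\le U-\frac12\boldsymbol E|q^TX|\le U-\|q\|/4$. Hence

$$\Psi_\tau(q)\le\min\{(1-\alpha)U+\eta\|q\|,\;U-\tau\|q\|/4\}.\tag{2}$$

In particular, $M_\tau$ is efficient for $\tau>0$.

Set $\tau_1=16\eta/(\alpha-\varepsilon)$. Choose $0<\tau_0<\tau_1$ so small that $\Psi_{\tau_0}^\star\ge U-(\alpha-\varepsilon)U/2$. By (2), an $\varepsilon$-optimal policy in $M_{\tau_0}$ has norm at least $(\alpha-\varepsilon)U/(2\eta)=8U/\tau_1$. An $\varepsilon$-optimal policy in $M_{\tau_1}$ has utility above $-U$, and so has norm below $8U/\tau_1$.

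An algorithm that succeeds in both markets therefore distinguishes them with advantage $1/3$. The two sample distributions are within total variation $n\tau_1$, so $n\tau_1\ge1/3$. □

The next lemma modifies Walsh vectors on subcubes, as in [1, 12]. Choosing the subcubes at random keeps the vectors nearly orthogonal.

**Lemma 2.** *As $m=2^d\to\infty$, there are $a_1,\dots,a_m,b\in\{\pm1\}^m$ and $v\in\mathbb R^m$ such that*

$$\Big\|\frac1m\sum_{i=1}^m a_ia_i^T-I\Big\|=o(1),$$

$$v^Ta_i=0\ \ (i<m),\qquad v^Tb=1,\qquad \Lambda:=v^Ta_m\ge m^{(1/2-o(1))m}.$$

*Proof.* Index the coordinates by $y\in\{\pm1\}^d$, and let $\chi_S=(y_S)_y$ for $S\subseteq[d]$. Put $t=\lceil d^{2/3}\rceil$ and $r=\lfloor d/2\rfloor-2t$. Call $S$ *large* if $|S|>r+t$. List the large sets as $S_1,\dots,S_J$ in increasing order of $\sum_{j\in S}2^j$. Then $S_J=[d]$, and $J=(1-o(1))m$ by Chebyshev's inequality.

Let $j$ be the largest element on which $S_i$ and $S_{i+1}$ differ. Then $S_i$ contains every element below $j$, since adding a missing one would give a large set between them. Thus

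$$|S_i\cap S_{i+1}|=|S_{i+1}|-1\ge r+t.$$

Independently for each $i<J$, choose a uniform $r$-subset $K_i$ of this intersection and a uniform $e_i\in\{\pm1\}^{K_i}$. Define

$$\Delta_i=\mathbf 1\{y|_{K_i}=e_i\}(\chi_{S_i}+\chi_{S_{i+1}})
=2^{-r}\sum_{T\subseteq K_i}(e_i)_T\,(\chi_{S_i\setminus T}+\chi_{S_{i+1}\setminus T}).\tag{3}$$

The vector $\chi_{S_i}-\Delta_i$ has entries $\pm1$. Let $a_1,\dots,a_m$ be the Walsh vectors, with $\chi_{S_i}$ replaced by $\chi_{S_i}-\Delta_i$ for $i<J$, ordered so that $a_m=\chi_{[d]}$. Let $b=\chi_{S_1}$.

We seek $v=m^{-1}\sum_i f_i\chi_{S_i}$ with $f_1=1$. Such a vector is orthogonal to $\chi_S$ whenever $S$ is not large. For $T\ne\emptyset$, each of the sets $S_i\setminus T$ and $S_{i+1}\setminus T$ in (3) either is not large or has index below $i$. The equation $v^T(\chi_{S_i}-\Delta_i)=0$ therefore determines $f_{i+1}$, and gives

$$|f_{i+1}-(2^r-1)f_i|\le2(2^r-1)\max_{j<i}|f_j|.$$

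Once $(2^r-1)/2\ge4$, induction yields $f_{i+1}\ge\frac12(2^r-1)f_i>0$. Hence $\Lambda=f_J\ge m^{(1/2-o(1))m}$.

It remains to control the perturbation. Averaging (3) over $e_i$ gives

$$\boldsymbol E[\Delta_i\Delta_i^T\mid K_i]\preceq2\cdot4^{-r}\sum_{T\subseteq K_i}\big(\chi_{S_i\setminus T}\chi_{S_i\setminus T}^T+\chi_{S_{i+1}\setminus T}\chi_{S_{i+1}\setminus T}^T\big).$$

A fixed set $Q$ can appear as $S_i\setminus T$ only if $Q\subseteq S_i$ and $(S_i\cap S_{i+1})\setminus K_i\subseteq Q$. The first condition holds for at most $m2^{-|Q|}$ indices. The second has probability at most $2^{|Q|}/\binom{r+t}{t}$. The same count applies to $S_{i+1}\setminus T$. Since $\sum_Q\chi_Q\chi_Q^T=mI$,

$$\Big\|\sum_i\boldsymbol E\Delta_i\Delta_i^T\Big\|\le\frac{4m^2\,4^{-r}}{\binom{r+t}{t}}\le8m\Big(\frac{16t}{r}\Big)^t=o(m).$$

The matrix Chernoff bound [20, Theorem 5.1.1] states that independent positive semidefinite $m\times m$ matrices $A_i$ of norm at most $G$ satisfy $\boldsymbol E\|\sum A_i\|\le2\|\sum\boldsymbol EA_i\|+G\log m$. Here $G=4m2^{-r}$, so some outcome has $\|\sum_i\Delta_i\Delta_i^T\|=o(m)$. The matrix with rows $a_i^T$ is then within $o(\sqrt m)$ of the Walsh matrix, which proves the first assertion. □

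**Lemma 3.** *There is a core with drift at most $p^{-(1/2-o(1))p}$ and 3-mass at least $1-o(1)$.*

*Proof.* Let $m$ be a power of two between $p/(2\log p)$ and $p/\log p$. Form $L=\lfloor p/m\rfloor$ blocks of size $m$. The remaining coordinates are always independent fair signs.

We use two families of laws on a block. First, let $\sigma_s$ be uniform on the vectors with coordinate sum $s$. Its mean is $(s/m)\mathbf 1$, and its covariance is

$$\frac{m-s^2/m}{m-1}\Big(I-\frac{\mathbf 1\mathbf 1^T}{m}\Big).$$

Second, by Lemma 2 we can write $b-a_m/\Lambda=\sum_{i<m}c_ia_i$ with $|c_i|\le2$. For $0\le\pi\le1/(2m)$, let $\rho_\pi$ give probability $\frac1{2(m-1)}\mp\frac{\pi c_i}2$ to $\pm a_i$ for each $i<m$. This law is supported in $v^\perp$. Its mean is $-\pi(b-a_m/\Lambda)$, and its second moment matrix is $I-a_ma_m^T/m+o(1)$.

Let $\nu$ be the normalized mixture of the following $L$ components. Within each component the blocks are independent. An unlisted block has law $\sigma_0$ if it is block 1 or 2, and law $\rho_0$ otherwise.

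| Component | Weight | Listed blocks |
|---|---|---|
| 1 | $\pi_1=1$ | block 1 has law $\sigma_2$; each block $l\ge3$ has law $\rho_{\pi_l}$ |
| 2 | $\pi_2=4/m$ | block 1 has law $\sigma_{-m/2}$; block 2 has law $\sigma_2$ |
| 3 | $\pi_3=8/m^2$ | block 2 equals $-\mathbf 1$; block 3 equals $b$ |
| $l\ge4$ | $\pi_l=\pi_{l-1}/\Lambda$ | block $l-1$ equals $-a_m$; block $l$ equals $b$ |

Let $\phi_l$ be the inner product of block $l$ with $\mathbf 1$ when $l\le2$, and with $v$ when $l\ge3$. In component $l$ we have $\phi_l>0$, and $\phi_j=0$ for all $j>l$. Thus $\sum_lH^l\phi_l>0$ on the support of $\nu$ for large $H$, and $\nu$ is a core.

Before normalization, the mean of block 1 is $(2/m-\pi_2/2)\mathbf 1=0$, and that of block 2 is $(2\pi_2/m-\pi_3)\mathbf 1=0$. For $3\le l<L$, the mean of block $l$ is

$$-\pi_l(b-a_m/\Lambda)+\pi_lb-\pi_{l+1}a_m=0.$$

Only $\pi_La_m/\Lambda$ remains, in the last block. The drift is therefore at most $\Lambda^{-(L-2)}\le p^{-(1/2-o(1))p}$.

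We now compute second moments, with errors in operator norm. Let $\Pi_l$ be the orthogonal projection onto the following direction of block $l$: the vector $\mathbf 1$ if $l\le2$, and $a_m$ otherwise.

- Component 1 has independent blocks and a mean of norm $o(1)$. It contributes $I-\sum_l\Pi_l+o(1)$.
- Component 2 has a covariance of bounded norm and weight $4/m$. Through its mean, it contributes $\Pi_1+o(1)$.
- The other components contribute $O(p/m^2)=o(1)$.

Add one more component, outside the core, of weight $1/m$. In it, block 1 has law $\sigma_0$, block 2 is $\pm\mathbf 1$, and each later block is $\pm a_m$, with independent fair signs. It contributes $\sum_{l\ge2}\Pi_l+o(1)$.

The total weight is $1+o(1)$. Normalizing gives a law $\mu_0\ge(1-o(1))\nu$ with second moment matrix $I+o(1)$. Claim 1 of the Appendix makes this matrix exactly $I$ at the cost of another factor $1-o(1)$. □

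For the upper bound we refine the determinant argument of [15]. The refinement ensures that reducing the weights never enlarges a loss.

**Lemma 4.** *For $h\in\mathbb R^m$ and $D>0$, there is $h'$ with $\|h'\|\le Dm^{(m+1)/2}$ such that*

$$h'^Tz\ge\min(h^Tz,D)\qquad\text{for all }z\in\{\pm1\}^m.$$

*Proof.* Consider the cone of vectors $g$ with $g^Tz\ge0$ for every sign vector $z$ such that $h^Tz\ge0$. It contains $h$, and it is pointed because these sign vectors span $\mathbb R^m$. Each extreme ray solves $m-1$ independent equations $g^Tz=0$. It is therefore generated by an integer vector of cofactors, whose norm is at most $m^{(m-1)/2}$ by Hadamard's inequality.

By Carathéodory's theorem, $h=\sum_{i\le m}t_ig_i$ with $t_i\ge0$ and such generators $g_i$. Set $h'=\sum_i\min(t_i,D)g_i$.

If $h^Tz<0$, every $g_i^Tz$ is nonpositive, so $h'^Tz\ge h^Tz$. If $h^Tz\ge0$, every $g_i^Tz$ is a nonnegative integer. Then either a truncated term contributes at least $D$, or $h'^Tz=h^Tz$. □

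Lemmas 1 and 3 give the lower bound for $N_3$. Since $N_3\le N_2\le N_1\le N_0$, it remains to bound $N_0$.

Fix $0<\zeta<1/2$, and choose $D$ with $U-u(D)\le\zeta U$. By Lemma 4 and compactness, some $q'$ of norm at most $B=Dp^{(p+1)/2}$ is $\zeta$-optimal. Take $\lambda=\zeta U/B^2$. Comparison with $q=0$ shows that $\|\hat q\|\le B/\sqrt\zeta$.

On this ball, the loss $U-u(Rq^TX)$ is $\gamma\sqrt p$-Lipschitz in $q$ and lies in $[0,G]$, where $G=U+\gamma B\sqrt{p/\zeta}$. Write $\mathcal L=U-\Psi$ and $\hat{\mathcal L}=U-\hat\Psi$. The variance of the loss is at most $G\mathcal L(q)$, so Bernstein's inequality gives

$$\boldsymbol P\big\{|\hat{\mathcal L}(q)-\mathcal L(q)|>\zeta(\mathcal L(q)+U)\big\}\le2e^{-n\zeta^2U/(3G)}.$$

The ball has a net of mesh $\zeta U/(\gamma\sqrt p)$ with $\exp(O(p^2\log p))$ points. Thus $n=O(Gp^2\log p)=p^{p/2+O(1)}$ observations ensure, with probability at least $2/3$, that $|\hat{\mathcal L}-\mathcal L|\le\zeta\mathcal L+4\zeta U$ on the whole ball. Since $\hat{\mathcal L}(\hat q)\le\hat{\mathcal L}(q')+\zeta U$, we obtain

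$$(1-\zeta)\mathcal L(\hat q)\le(1+\zeta)\mathcal L(q')+9\zeta U.$$

As $\mathcal L(q')\le2U$, the policy $\hat q$ is $C\zeta$-optimal. Taking $\zeta$ small completes the proof of Theorem 1.

### 2.3 Higher-order independence

With more independence, a core of tiny drift can no longer carry almost all of the probability. It can still carry nearly

$$\alpha_k=\prod_{i=1}^{\lfloor k/4\rfloor}\frac{2i}{2i+1}.$$

These numbers take the successive values $1,\ 2/3,\ 8/15,\ 16/35,\dots$, and $\alpha_k\sim\sqrt{\pi/k}$ as $k\to\infty$.

**Theorem 2.** *Fix $k\ge4$ and $0<\varepsilon<\alpha_k$. There is $c=c(k,\varepsilon)>0$ such that $N_k(p,\varepsilon)\ge2^{cp}$ for all large $p$, even if the market is known to be efficient.*

We again use Lemma 1. Gaussian quadrature supplies the mass $\alpha_k$, and a random congruence supplies the small drift. The resulting law is nearly $k$-wise independent, and the following result corrects it.

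**Theorem (O'Donnell–Zhao [17, proof of Theorem 1.1]).** *Let $\mu_0$ be a law on the cube, and let $W=\sum_{1\le|S|\le k}(\boldsymbol E_{\mu_0}Z_S)^2$. There is a law $\mu\ge\mu_0/(1+e^k\sqrt W)$ under which any $k$ coordinates are independent fair signs.*

Let $h_r$ denote the orthonormal Hermite polynomials.

**Lemma 5.** *For every $\zeta>0$, some finitely supported law $\omega$ on $\mathbb R$ satisfies*

$$\omega(\{0\})\ge\alpha_k-\zeta,\qquad \sum_{r=1}^k\Big(\int h_r\,d\omega\Big)^2\le\zeta.$$

*Proof.* Let $j=\lfloor k/4\rfloor$. The Gauss–Hermite rule with $2j+1$ nodes is symmetric and matches Gaussian moments through degree $4j+1$. Its weight at zero is

$$\Big(\sum_{r\le2j}h_r(0)^2\Big)^{-1}=\Big(\sum_{i\le j}\binom{2i}{i}4^{-i}\Big)^{-1}=\alpha_k.$$

The rule integrates $h_{2j+1}^2$ to zero, so its moment of degree $4j+2$ falls short by $(2j+1)!$. Mix in the uniform law on $\{\pm T\}$ with weight $(2j+1)!\,T^{-4j-2}$. As $T\to\infty$, all moments through degree $4j+3\ge k$ tend to their Gaussian values. □

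**Lemma 6.** *For large $m$ and $\eta=2^{-m/3}$, there is $g\in[0,1)^m$ such that*

$$A=\{v\in\{\pm1\}^m:\ g^Tv\in(0,\eta)+\mathbb Z\}$$

*is nonempty, and a uniform $V\in A$ satisfies $|\boldsymbol EV_S|\le2(m+1)^{k/2}\eta$ for $1\le|S|\le k$.*

*Proof.* Draw $g$ uniformly. Each event $\{v\in A\}$ has probability $\eta$. The events for $v$ and $v'$ are independent unless $v'=\pm v$, and are disjoint when $v'=-v$. Thus $F_S=\sum_{v\in A}v_S$ has variance at most $2^m\eta=\eta^{-2}$. Its mean is $\eta^{-2}$ for $S=\emptyset$, and zero otherwise. Some $g$ therefore satisfies

$$\sum_{|S|\le k}(F_S-\boldsymbol EF_S)^2\le(m+1)^k\eta^{-2}.$$

For this $g$ we have $|A|=F_\emptyset\ge\eta^{-2}/2$, and dividing $F_S$ by $|A|$ gives the result. □

Fix small $\zeta>0$ and $0<\kappa<1/3$. Write $p=m+\ell$, with $\ell$ even and $m=\kappa\ell+O(1)$, and split the coordinates as $Z=(V,Y)$.

Under $\nu$, draw $V$ uniformly from $A$, and then draw $Y$ uniformly subject to $\mathbf 1^TY=-2\lfloor g^TV\rfloor$. This is possible because $2m\le\ell$. We have

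$$g^TV+\tfrac12\mathbf 1^TY\in(0,\eta),$$

so $\nu$ is a core. Moreover, $\boldsymbol EY=-(2/\ell)\boldsymbol E\lfloor g^TV\rfloor\,\mathbf 1$ and $|\boldsymbol E\lfloor g^TV\rfloor|\le|g^T\boldsymbol EV|+\eta$. By Lemma 6, the drift is at most $p^{O(1)}\eta$.

Write $\omega=\alpha\delta_0+(1-\alpha)\omega'$ with $\alpha=\omega(\{0\})$. Under a second law $\nu'$, let $V$ be uniform on the cube. Independently, draw $s\sim\omega'$ and take $Y$ uniform subject to $\mathbf 1^TY$ being an even integer nearest to $s\sqrt\ell$. Set $\mu_0=\alpha\nu+(1-\alpha)\nu'$.

To bound $W$, put $s(y)=\mathbf 1^Ty/\sqrt\ell$, and define the normalized Krawtchouk polynomial $K_r$ by

$$K_r(s(y))=\binom\ell r^{-1/2}\sum_{|T|=r}y_T.$$

It has degree $r$, and its coefficients converge to those of $h_r$ as $\ell\to\infty$ [17, Fact 2.5]. Given $V$, the coordinates of $Y$ are exchangeable. Hence

$$W=\sum_{1\le|S|+r\le k}\big(\boldsymbol E_{\mu_0}[V_SK_r(s(Y))]\big)^2.$$

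Under $\nu'$, the expectation of $V_SK_r(s(Y))$ is zero for $S\ne\emptyset$, and is $\int h_r\,d\omega'+o(1)$ for $S=\emptyset$.

Under $\nu$, the variable $s(Y)$ is within $2\eta$ of $s_0=-2g^TV/\sqrt\ell$. The function $V_SK_r(s_0)$ is a polynomial in $V$ of degree at most $k$, whose coefficients have absolute sum $p^{O(1)}$. Lemma 6 gives

$$\boldsymbol E_\nu[V_SK_r(s(Y))]=\boldsymbol E_{\rm unif}[V_SK_r(s_0)]+O(p^{O(1)}\eta).$$

For uniform $V$, the sum $s_0$ has variance at most $4m/\ell$. By Khintchine's inequality, $\boldsymbol E(K_r(s_0)-K_r(0))^2\le C_k\kappa$ for large $p$, with $C_k$ depending only on $k$. Parseval's identity applied to $K_r(s_0)-K_r(0)$, followed by the triangle inequality, yields

$$\sqrt W\le\sqrt\zeta+C_k'\sqrt\kappa+o(1).$$

By the O'Donnell–Zhao theorem, $\nu$ has $k$-mass at least $(\alpha_k-\zeta)/(1+e^k\sqrt W)$. For small $\zeta$ and $\kappa$, this exceeds $\varepsilon$ by a constant. The drift is $2^{-\Omega(p)}$, so Lemma 1 yields Theorem 2.

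### 2.4 Reaching the true optimum in the big-data regime

We now prove a converse. With $C_0$ the absolute constant of Claim 2 in the Appendix, let

$$\beta_k=\alpha_k\quad(4\le k\le11),\qquad \beta_k=\min\{8/15,\ C_0/\sqrt k\}\quad(k\ge12).$$

**Theorem 3.** *Fix $k\ge4$ and $\varepsilon>\beta_k$. There is $B=B(u,k,\varepsilon)$, independent of $p$, such that every market in $\mathcal M_k$ has an $\varepsilon$-optimal policy of norm at most $B$. For all $n$ and $\lambda>0$, with probability at least $1-\delta$,*

$$\Psi(\hat q)\ge\Psi^\star-\varepsilon U-\lambda B^2-\frac{C\gamma^2p\log(e/\delta)}{\lambda n}.\tag{4}$$

*Furthermore, $N_k(p,\varepsilon)=\Theta(p)$ for $\beta_k<\varepsilon<1$. For mutually independent features, the sample complexity is $\Theta(p)$ for every fixed $0<\varepsilon<1$.*

The idea is to shrink an arbitrary policy. Shrinking reduces its losses, and it costs little on outcomes where the gain stays large. Precisely, for $0<t\le1$ and $D>0$,

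$$\Psi(q)-\Psi(tq)\le U\,\boldsymbol P\{|tq^TX|\le D\}+U-u(D).\tag{5}$$

This follows by separating the cases where $tRq^TX$ is negative, lies in $[0,D]$, or exceeds $D$. We therefore need to bound the probability of a small position.

**Lemma 7.** *For $4\le k\le11$, there is a polynomial $Q$ with $Q(0)=1$ such that $\boldsymbol E\,Q(w^TX)^2\le\alpha_k$ for every unit vector $w$ and every market in $\mathcal M_k$.*

*Proof.* Put $T=w^TX$ and $P_j=\sum_iw_i^j$. Moments of degree at most $k$ are those of independent signs. The cumulants of a sign of orders $2,4,6,8$ are $1,-2,16,-272$. Thus $\boldsymbol ET^2=1$ and $\boldsymbol ET^4=3-2P_4$. For $4\le k\le7$, the choice $Q(s)=1-s^2/3$ gives $\boldsymbol EQ(T)^2\le2/3$.

For $k\ge8$ we also have

$$\boldsymbol ET^6=15-30P_4+16P_6,\qquad \boldsymbol ET^8=105-420P_4+140P_4^2+448P_6-272P_8.$$

Take $Q(s)=(s^4-10s^2+15)/15$. Cauchy–Schwarz gives $P_4^2\le P_6$, so

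$$\begin{aligned}
225\,\boldsymbol EQ(T)^2&=120-80P_4+140P_4^2+128P_6-272P_8\\
&\le120-\sum_iw_i^4\,(80-268w_i^2+272w_i^4).
\end{aligned}$$

The last factor is positive because $268^2<4\cdot80\cdot272$. Hence $\boldsymbol EQ(T)^2\le8/15$. □

Suppose first that $4\le k\le11$. Scale any policy of norm greater than $B$ down to norm $B$. By (5), Lemma 7 and Markov's inequality, its utility falls by at most

$$\frac{\alpha_kU}{\min_{|s|\le D/B}Q(s)^2}+U-u(D).$$

This is less than $\varepsilon U$ if we choose $D$ large and then $B$ large. Since $\mathcal M_k\subseteq\mathcal M_8$ for $k\ge8$, the same argument covers $k\ge12$ when $\varepsilon>8/15$.

Now suppose that $k\ge12$ and $\varepsilon>C_0/\sqrt k$. We split the policy in the manner of [18]. Its $m=\min(p,\lfloor k/2\rfloor)$ largest coordinates in absolute value form the *head*, and the others form the *tail*. If the tail has norm above $D\sqrt k$, scale the whole policy until the tail has exactly this norm. By (5) and Claim 2, this costs at most $C_0U/\sqrt k+U-u(D)$.

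Next apply Lemma 4 to the head, at level $2D'$. Let $T$ be the contribution of the tail to the payoff, so that $\boldsymbol ET^2\le kD^2$. On each outcome, the contribution of the head either does not decrease or remains at least $2D'$. The further cost is therefore at most

$$\boldsymbol E[U-u(2D'-|T|)]\le U-u(D')+\gamma\boldsymbol E(|T|-D')_+\le U-u(D')+\frac{\gamma kD^2}{D'}.$$

Choosing $D$ and then $D'$ large makes the total cost less than $\varepsilon U$. The new policy has norm at most $D\sqrt k+2D'(k/2)^{(k+2)/4}$.

In both cases, the maximizer of $\Psi$ on a ball of radius $B(u,k,\varepsilon)$ is $\varepsilon$-optimal. To pass to the sample we use a known result, stated here in our notation.

**Theorem (Sridharan, Shalev-Shwartz and Srebro [19]).** *If $u$ is concave and $\gamma$-Lipschitz and $\|RX\|\le\xi$, then with probability at least $1-\delta$,*

$$\Psi(\hat q)-\lambda\|\hat q\|^2\ge\max_q\{\Psi(q)-\lambda\|q\|^2\}-\frac{C\gamma^2\xi^2\log(e/\delta)}{\lambda n}.$$

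Taking $\xi^2=p$ proves (4). Applying (4) at an accuracy strictly between $\beta_k$ and $\varepsilon$, with a small constant $\lambda$, gives $N_k(p,\varepsilon)=O(p)$. Markets with mutually independent features belong to every $\mathcal M_k$, and $\beta_k\to0$, so for them this bound holds at every fixed accuracy. Claim 3 supplies the lower bound $\Omega(p)$, and Theorem 3 follows.

## 3 Conclusion

In binary markets with utility bounded above, the pairwise independence assumed in [2] allows no nontrivial market-free guarantee relative to the true optimum until $n=p^{(1/2-o(1))p}$. Four-wise independence is the first order at which $O(p)$ observations guarantee anything, and the best relative shortfall they can approach is exactly $2/3$. The constants in Theorem 3 do not depend on $p$, but our bounds on them grow quickly as the accuracy improves.

The lower bounds concern linear policies. Clipping positions to $[-D,D]$ costs at most $U-u(D)$ and gives a bounded class of pseudo-dimension at most $p$, which is learnable to any fixed accuracy from $O(p)$ observations. This parallels the benefit of improper prediction in logistic regression [11].

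Three points remain open. We do not know whether the transition occurs exactly at $\alpha_k$ for $k\ge12$. We have not treated the boundary value $\varepsilon=\alpha_k$. Finally, for $k\ge4$ and $\varepsilon<\alpha_k$, our bounds only place the sample complexity between $2^{\Omega(p)}$ and $p^{(1/2+o(1))p}$.

## 4 Appendix

**Claim 1.** *If a law $\mu_0$ on the cube has second moment matrix $\Sigma$ with $\|\Sigma-I\|\le\zeta$, where $\zeta>0$, then some law $\mu\ge\mu_0/(1+2\zeta)$ has second moment matrix $I$.*

*Proof.* We use Krivine's rounding argument [14]. The matrix $F=(I-\Sigma)/(2\zeta)$ has zero diagonal and norm at most $1/2$. Let $G_{ij}=\sin(\pi F_{ij}/2)$. The operator norm is submultiplicative for entrywise products, so the sine series gives $\|G\|\le\sinh(\pi/4)<1$.

Thus $I+G$ is a correlation matrix. By the arcsine formula, the signs of a centered Gaussian vector with this covariance have a law $\mu_1$ with second moment matrix $I+F$. Take $\mu=(\mu_0+2\zeta\mu_1)/(1+2\zeta)$. □

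The next estimate belongs to the theory of bounded independence for halfspaces [6, 7]. We include a direct proof of the form we need.

**Claim 2.** *There is an absolute constant $C_0$ with the following property. Let $k\ge12$, and suppose that deleting the $m=\lfloor k/2\rfloor$ largest coordinates of $q$ in absolute value leaves a vector of norm $\sigma>0$. Then, in every market of $\mathcal M_k$,*

$$\boldsymbol P\{|q^TX|\le\sigma/\sqrt k\}\le C_0/\sqrt k.$$

*Proof.* We may assume that $k$ is large and $\sigma=1$. Write $q^TX=H+T$ for the head and tail sums. Let $w_i$ be the tail weights, and put

$$a=\max_i|w_i|,\qquad d=\lfloor k/4\rfloor-1,\qquad \varrho=\max(a,\sqrt{e/d})\in[1/\sqrt k,1].$$

Condition on the head features, and write $\boldsymbol E'$ for the conditional expectation. The tail features remain $(2d+2)$-wise independent. Let

$$\psi(\theta)=\boldsymbol E'[(1+T^2)e^{i\theta T}],$$

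and let $\psi_0$ be the same quantity under full independence. Expand the exponential through degree $2d-1$, and bound the even moments in the remainder by Gaussian moments. For $|\theta|\le1/\varrho$, this gives

$$|\psi(\theta)-\psi_0(\theta)|\le(4d+4)\frac{(\theta^2/2)^d}{d!}\le(4d+4)2^{-d}.$$

Also $\psi_0=\varphi-\varphi''$, where $\varphi(\theta)=\prod_i\cos(\theta w_i)$ and

$$\varphi''=\varphi\cdot\Big[\Big(\sum_iw_i\tan(\theta w_i)\Big)^2-\sum_iw_i^2\sec^2(\theta w_i)\Big].$$

For $|y|\le1$ we have $0<\cos y\le e^{-y^2/2}$, $|\tan y|\le2|y|$ and $\sec^2y\le4$. Hence $|\psi_0(\theta)|\le(5+4\theta^2)e^{-\theta^2/2}$ for $|\theta|\le1/\varrho$. Together these bounds give $\int_{-1/\varrho}^{1/\varrho}|\psi|\le C$.

Esseen's inequality [10] states that a finite positive measure with Fourier transform $\psi$ gives each interval of length $2\varrho$ a mass of at most $C\varrho\int_{-1/\varrho}^{1/\varrho}|\psi|$. Apply it to the conditional law of $T$ weighted by $1+T^2$. On the event $|H+T|\le\varrho$ we have $1+H^2\le3(1+T^2)$. Therefore

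$$\boldsymbol P\{|H+T|\le\varrho\}\le C\varrho\,\boldsymbol E\frac1{1+H^2}.$$

If $\varrho=\sqrt{e/d}$, this proves the claim. Otherwise $\varrho=a$. The head is a sum of $m$ independent signs whose weights have magnitude at least $a$. By Erdős's inequality [9], it lies in any half-open interval of length $2a$ with probability at most $1/\sqrt m$. Summing over such intervals gives $\boldsymbol E(1+H^2)^{-1}\le C/(a\sqrt m)$, and the claim follows. □

**Claim 3.** *For every fixed $0<\varepsilon<1$, finding an $\varepsilon$-optimal policy requires $\Omega(p)$ observations, even with mutually independent features.*

*Proof.* Let $p'$ be the odd member of $\{p-1,p\}$. Draw $w$ uniformly from $\{\pm1\}^{p'}$, pad it with a zero if needed, and set $R=\operatorname{sign}(w^TX)$. Then $\Psi^\star=U$, and $\boldsymbol E[RX]$ is a nonnegative multiple of $w$ of norm at most one.

If $q$ is $\varepsilon$-optimal, (1) gives $\boldsymbol E[Rq^TX]\ge(1-\varepsilon)U$ and $\boldsymbol E(Rq^TX)_-\le\varepsilon U$. By Khintchine's inequality,

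$$\frac{\|q\|}{\sqrt2}\le\boldsymbol E|q^TX|\le\frac{2}{1-\varepsilon}\boldsymbol E[Rq^TX]\le\frac2{1-\varepsilon}\cdot\frac{q^Tw}{\sqrt{p'}}.$$

By Hoeffding's inequality, a fixed $q$ is therefore $\varepsilon$-optimal for at most a fraction $e^{-(1-\varepsilon)^2p'/16}$ of the vectors $w$. The sampled features and the algorithm's random seed are independent of $w$. Given these, the algorithm has at most $2^n$ possible outputs. Success thus requires $2^ne^{-(1-\varepsilon)^2p'/16}\ge2/3$. □

## References

[1] Noga Alon and Van H. Vu. "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs". In: *Journal of Combinatorial Theory, Series A* 79 (1997).

[2] Anonymous. "Big Data Portfolio Optimization". Manuscript submitted to NIPS 2016.

[3] Thierry Bazier-Matte and Erick Delage. "Generalization bounds for regularized portfolio selection with market side information". In: *Les Cahiers du GERAD* G-2018-77 (2018).

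[4] Itai Benjamini, Ori Gurel-Gurevich, and Ron Peled. "On k-wise independent distributions and Boolean functions". arXiv:1201.3261.

[5] Hugo Chardon, Matthieu Lerasle, and Jaouad Mourtada. "Finite-sample performance of the maximum likelihood estimator in logistic regression". arXiv:2411.02137.

[6] Ilias Diakonikolas, Parikshit Gopalan, Ragesh Jaiswal, Rocco Servedio, and Emanuele Viola. "Bounded independence fools halfspaces". arXiv:0902.3757.

[7] Ilias Diakonikolas, Daniel Kane, and Jelani Nelson. "Bounded independence fools degree-2 threshold functions". arXiv:0911.3389.

[8] Ilias Diakonikolas and Rocco Servedio. "Improved approximation of linear threshold functions". arXiv:0910.3719.

[9] Paul Erdős. "On a lemma of Littlewood and Offord". In: *Bulletin of the American Mathematical Society* 51 (1945).

[10] Carl-Gustav Esseen. "On the Kolmogorov–Rogozin inequality for the concentration function". In: *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 5 (1966).

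[11] Dylan Foster, Satyen Kale, Haipeng Luo, Mehryar Mohri, and Karthik Sridharan. "Logistic regression: The importance of being improper". In: *COLT* (2018).

[12] Johan Håstad. "On the size of weights for threshold gates". In: *SIAM Journal on Discrete Mathematics* 7 (1994).

[13] Elad Hazan, Tomer Koren, and Kfir Levy. "Logistic regression: Tight bounds for stochastic and online optimization". In: *COLT* (2014).

[14] Jean-Louis Krivine. "Constantes de Grothendieck et fonctions de type positif sur les sphères". In: *Advances in Mathematics* 31 (1979).

[15] Saburo Muroga, Iwao Toda, and Satoru Takasu. "Theory of majority decision elements". In: *Journal of the Franklin Institute* 271 (1961).

[16] Thanh Nguyen-Cung and Binh T. Nguyen. "Logarithmic-free moment and generalization bounds for uniformly stable algorithms". arXiv:2608.09870.

[17] Ryan O'Donnell and Yu Zhao. "On closeness to k-wise uniformity". arXiv:1806.03569.

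[18] Rocco Servedio. "Every linear threshold function has a low-weight approximator". In: *Computational Complexity* 16 (2007).

[19] Karthik Sridharan, Shai Shalev-Shwartz, and Nathan Srebro. "Fast rates for regularized objectives". In: *NIPS* (2008).

[20] Joel Tropp. "An introduction to matrix concentration inequalities". In: *Foundations and Trends in Machine Learning* 8 (2015).
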